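\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\step}[2]{\par\medskip\noindent Step #1. (#2):}

\title{Information Resolution by Polyhedral Comparisons\\ with the Fewest Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

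\begin{abstract}
In Raban's framework for information resolution, each iid sample contributes a set, and the aim is to generate the Borel $\sigma$-field up to null sets. We ask how much each sample must contribute if this is to work for \emph{every} probability measure on $\R^d$. Let each sample cut space into $m$ parts by a polyhedral rule, that is, by a fixed finite system of affine inequalities in the sample and the point compared with it. We show that the least possible $m$ is $\min\{d+1,4\}$. In particular, the translates of two fixed cones, not required to be convex, suffice in every dimension. For $d\ge2$, one set per sample never suffices, even if polynomial inequalities are allowed. This includes lower orthants, for which recovery had been asserted.

If the convergence, tested on Lipschitz functions, must be uniform over all probability measures on $[0,1]^d$, then the least $m$ for a polyhedral rule is exactly $d+1$. With $d+1$ parts we obtain the rate $O(n^{-1/d})$ for $d\ge2$. With fewer, no rate is possible.
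\end{abstract}

\section{Introduction}

The Glivenko--Cantelli theorem asks nothing of the measure being sampled. Raban \cite{Rab25} proposed a counterpart in which the object to be recovered is the $\sigma$-field. Each sample $X_i\sim\mu$ contributes a set $A_{X_i}$, and the $\sigma$-field generated by the first $n$ sets describes the \emph{information resolution} available by comparison with the samples. One hopes that these $\sigma$-fields increase to the Borel $\sigma$-field $\B$, up to $\mu$-null sets. On the line, the half-lines $A_x=(-\infty,x]$ achieve this for every $\mu$.

How much must one comparison reveal for the same to hold in $\R^d$? The purpose of this paper is to answer this question for comparisons made with finitely many affine inequalities. The two Euclidean constructions of \cite{Rab25} show what is at stake.

\begin{ex}
Let each sample $x$ contribute the $d$ half-spaces $\{y:y_j\le x_j\}$. Applying the one-dimensional result to each marginal shows that this grid recovers $\B$ for every $\mu$. Here a comparison has $2^d$ possible outcomes.
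\end{ex}

\begin{ex}\label{ex-orthant}
Let each sample $x$ contribute only its lower orthant $A_x=\prod_j(-\infty,x_j]$, so that a comparison has two outcomes. Theorem~2.1 of \cite{Rab25} states that this also recovers $\B$ for every $\mu$. The statement is false for $d\ge2$. If $\mu$ is uniform on the segment $\{(t,1-t,0,\dots,0):0\le t\le1\}$, then $A_{X_i}$ meets the segment only at $X_i$, and every set we generate has measure $0$ or $1$. The proof in \cite{Rab25} uses the orthant at a coordinatewise maximum of samples, which need not belong to the empirical $\sigma$-field. The example does not affect the case $d=1$ or the results there that assume a density.
\end{ex}

In general, a \emph{rule with $m$ outcomes} is a Borel map $c$ from $\R^d\times\R^d$ to a set of $m$ labels. The label $c(x,y)$ is what we learn by comparing $y$ with a sample at $x$. Given $X_1,X_2,\dots\overset{\mathrm{iid}}{\sim}\mu$, the empirical $\sigma$-fields are
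\[
\F_n:=\sigma\big(c(X_1,\cdot),\dots,c(X_n,\cdot)\big).
\]
Using $k$ sets per sample is the same as using a rule with $2^k$ outcomes. We consider two requirements, which correspond to the two modes of convergence treated in \cite{Rab25}.

\begin{itemize}
\item Monotone convergence: $c$ is \emph{universal} if, for every Borel probability measure $\mu$ on $\R^d$, almost surely each Borel set differs by a $\mu$-null set from a member of $\bigvee_n\F_n$.

\item Uniform convergence: $c$ is \emph{uniform} if $\sup_\mu e_n(c,\mu)\to0$, where $\mu$ ranges over all Borel probability measures on $[0,1]^d$ and
\[
e_n(c,\mu):=\E\Big[\sup_{\|f\|_{\mathrm{Lip}}\le1}\big\|\E_\mu[f\mid\F_n]-f\big\|_{L^1(\mu)}\Big].
\]
The inner conditional expectation is taken under $\mu$, and the outer expectation is over the samples.
\end{itemize}

Without a restriction on the rule, the dimension plays no role in the first requirement.

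\begin{ex}
If $h:\R^d\to\R$ is a Borel isomorphism, then the sets $A_x=\{y:h(y)\le h(x)\}$ give a universal rule with two outcomes.
\end{ex}

We call $c$ \emph{polyhedral} if $c(x,y)$ is determined by the signs ($+$, $0$ or $-$) of finitely many affine functions of $(x,y)$. These are the rules that a finite linear decision tree can evaluate. They include orthants, grids and translates of a polytope. If polynomials are allowed in place of affine functions, we call $c$ \emph{semialgebraic}. A polyhedral rule is \emph{conical} if $c(x,y)=\kappa(y-x)$, where $\kappa$ is determined by the signs of finitely many linear forms. Our results are summarized in the following theorem.

\begin{thm}\label{thm-main}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] The least number of outcomes of a universal polyhedral rule on $\R^d$ is $\min\{d+1,4\}$.
\item[(ii)] The least number of outcomes of a uniform polyhedral rule on $\R^d$ is $d+1$.
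\end{enumerate}
Both minima are attained by conical rules. For $d\ge2$, no semialgebraic rule with two outcomes is universal.
\end{thm}

Thus, for polyhedral rules in dimension $d\ge2$, monotone convergence for every measure takes exactly two sets per sample, and uniform convergence takes exactly $\lceil\log_2(d+1)\rceil$. The grid uses $d$.

We know of no earlier work on this question; the closest is \cite{Rab25}. Sufficient conditions for the consistency of data-dependent partitions are classical (see e.g.\ \cite{LN96}), but they take the shrinking of cells as a hypothesis. A related counting problem, the recovery of a vector from adaptively chosen continuous measurements, also has an answer near $\log_2d$ \cite{KNU24,Ull26}. There the observer chooses the measurements, whereas ours are placed by the unknown measure. The constant four was suggested by the fact that $\Z^d$ can be properly colored by local rules with four colors in every dimension \cite{GJ15,HSW17}, although we do not use those theorems. Other borrowed ideas are credited where they appear.

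\paragraph{Outline.}
\begin{itemize}
\item[-] In Section~\ref{sec-monotone}, we construct a universal rule with four outcomes (Theorem~\ref{thm-four}). We then exclude semialgebraic rules with two outcomes for $d\ge2$ (Theorem~\ref{thm-two}) and polyhedral rules with three outcomes for $d\ge3$ (Theorem~\ref{thm-three}).
\item[-] In Section~\ref{sec-uniform}, we show that polyhedral rules with $d$ outcomes admit no rate (Theorem~\ref{thm-slow}), and that some conical rule with $d+1$ outcomes is both universal and uniform (Theorem~\ref{thm-rate}). Since a rule with one outcome recovers nothing, these five theorems give Theorem~\ref{thm-main}.
\item[-] In Section~\ref{sec-app}, we draw the consequences for regression with random splits.
\end{itemize}

\section{Monotone convergence for every measure}\label{sec-monotone}

Recovery fails when the measure is carried by pairs of points that its own samples cannot tell apart. We begin by turning this observation into two criteria that do not mention a measure.

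\begin{defn}
Fix a rule $c$. A point $x$ \emph{separates} a pair $(a,b)$ if $c(x,a)\ne c(x,b)$. Two pairs $(a,b)$ and $(a',b')$ \emph{clash} if one of $a,b$ separates $(a',b')$ or one of $a',b'$ separates $(a,b)$. A \emph{clique} is a Borel set of pairs in which any two members, equal or not, clash.
\end{defn}

\begin{lem}\label{lem-criteria}
Let $c$ be a rule.
\begin{enumerate}
\item[(i)] If countably many cliques cover $\{(a,b):a\ne b\}$, then $c$ is universal.
\item[(ii)] Let $a,b:J\to\R^d$ be continuous injections of a nondegenerate compact interval, with disjoint images. If $(a(s),b(s))$ and $(a(t),b(t))$ never clash for $s\ne t$, then $c$ is not universal.
\end{enumerate}
\end{lem}

The first part of the proof is the usual identification of twin points of a kernel; compare \cite[Chapter~13]{Lov12}.

\begin{proof}
(i) Fix $\mu$, write $\mathbf X=(X_i)_{i\ge1}$, and take $Y\sim\mu$ independent of $\mathbf X$. Let $W=(c(X_i,Y))_{i\ge1}$, and let $Y'$ be a conditionally independent copy of $Y$ given $(\mathbf X,W)$. Then $(\mathbf X,W,Y')$ has the law of $(\mathbf X,W,Y)$. In particular, $Y'\sim\mu$ is independent of $\mathbf X$, and $c(X_i,Y')=c(X_i,Y)$ for all $i$ a.s. The strong law of large numbers, applied once given $Y$ and once given $Y'$, shows that a.s.
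\[
\mu\{x\in A:c(x,Y)=\alpha\}=\mu\{x\in A:c(x,Y')=\alpha\}
\]
for every label $\alpha$ and every $A$ in a countable algebra generating $\B$. So the points that separate $(Y,Y')$ a.s.\ form a $\mu$-null set.

Let $\pi$ be the law of $(Y,Y')$. Both of its marginals are $\mu$, so two independent pairs with law $\pi$ clash with probability zero. Hence $\pi(Q)^2=0$ for every clique $Q$, and therefore $Y=Y'$ a.s. The conditional law of $Y$ given $(\mathbf X,W)$ is then a point mass, so $Y=G(\mathbf X,W)$ a.s.\ for some Borel map $G$. By Fubini's theorem, for almost every $\mathbf X$ the identity map agrees $\mu$-a.e.\ with $y\mapsto G(\mathbf X,(c(X_i,y))_{i\ge1})$. This map is $\bigvee_n\F_n$-measurable, which proves (i).

(ii) Pick $t$ uniformly from $J$, then pick $a(t)$ or $b(t)$ by a fair coin, and let $\mu$ be the resulting law. Almost surely, for all but countably many $t$, no sample separates $(a(t),b(t))$. For these $t$, each member of $\bigvee_n\F_n$ contains both points or neither. Its symmetric difference with $a(J)$ therefore has measure $1/2$.
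\end{proof}

\subsection{Four outcomes in every dimension}

\begin{thm}\label{thm-four}
For every $d\ge2$, there is a universal conical rule on $\R^d$ with four outcomes. That is, there are sets $K,K'\subseteq\R^d$, each a finite union of relatively open convex polyhedral cones, such that for every $\mu$ the $\sigma$-fields $\sigma(X_i+K,\,X_i+K':i\le n)$ a.s.\ increase to $\B$ up to $\mu$-null sets.
\end{thm}

Set $N:=2d$ and $\delta:=3^{-N}/4$. We need a fine net of directions in which only a few ties can occur at once.

\begin{lem}\label{lem-net}
There are unit vectors $p_1,\dots,p_M\in\R^d$, with $M\ge N$, such that:
\begin{enumerate}
\item[(i)] the $2M$ points $\pm p_i$ are distinct, and every unit vector is within $\delta$ of one of them;
\item[(ii)] for every $u\ne0$, the graph on $\{1,\dots,M\}$ with edge set
\[
E(u):=\big\{\{i,j\}:i\ne j,\ \langle p_i+p_j,u\rangle=0\big\}
\]
has at most $N$ non-isolated vertices.
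\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem-net}]
Choose the $p_i$ independently and uniformly on the sphere. For large $M$, (i) holds with positive probability. The edges of a forest can be ordered so that each has a vertex belonging to no earlier edge, and a uniform point of the sphere a.s.\ avoids any given proper affine subspace. So a.s., for every forest with $d$ edges $\{i,j\}$, the vectors $p_i+p_j$ are linearly independent. They cannot all be orthogonal to $u\ne0$. A spanning forest of $E(u)$ thus has at most $d-1$ edges, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-four}]
We construct two odd sign functions that never switch at the same nonzero point of a straight line. The first is read from the nearest point of the net. The second is read after rounding that point, in a way that merges the competing candidates whenever the first sign is about to switch. Rounding with rapidly decreasing radii is in the spirit of the marker constructions of \cite{GJ15}.

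\step{1}{Define the rule}
Let $P:=\{\pm p_1,\dots,\pm p_M\}$ and $\sgn(\pm p_i):=\pm1$. For $u\ne0$, let $z(u)$ maximize $\langle\cdot,u\rangle$ over $P$, with ties going to the lowest index. The maximum is positive, and every maximizer is within $\delta$ of $u/|u|$. Put
\[
g_i(u):=\min_{j\ne i}|\langle p_i+p_j,u\rangle|,
\]
and list the indices as $i_1(u),i_2(u),\dots$ in increasing order of $g_i(u)$, again breaking ties by index.

Let $T_{i,t}:P\to P$ send the points within $3^{-t}$ of $p_i$ to $p_i$, send the points within $3^{-t}$ of $-p_i$ to $-p_i$, and fix the rest. This map is odd and moves no point by more than $3^{-t}$. Define
\[
z^*(u):=T_{i_1(u),1}\circ\cdots\circ T_{i_N(u),N}\,(z(u)),\qquad
\kappa(u):=\big(\sgn z(u),\ \sgn z^*(u)\big),
\]
and $\kappa(0):=(1,1)$. Whether $|\ell(u)|\le|\ell'(u)|$, for linear forms $\ell,\ell'$, is determined by the signs of $(\ell\pm\ell')(u)$. So $c(x,y):=\kappa(y-x)$ is conical. Since $z$ is odd and each $g_i$ is even,
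\begin{equation}\label{eq-odd}
\kappa(-u)=-\kappa(u)\qquad(u\ne0).
\end{equation}

\step{2}{The two signs do not switch together}
Fix $u\ne0$, and consider the subspace
\[
L(u):=\{v:\langle p_i+p_j,v\rangle=0\text{ for all }\{i,j\}\in E(u)\},
\]
which contains $u$. We claim that $u$ has a neighborhood $U\not\ni0$ such that
\begin{equation}\label{eq-switch}
v,v'\in U,\quad v+v'\in L(u)\quad\Longrightarrow\quad\kappa(v)\ne-\kappa(v').
\end{equation}
Choose $U$ so small that two things hold for all $v\in U$. First, $z(v)$ maximizes $\langle\cdot,u\rangle$ over $P$. Second, each number $|\langle p_i+p_j,v\rangle|$ with $\{i,j\}\in E(u)$ is smaller than each such number with $i\ne j$ and $\{i,j\}\notin E(u)$.

Let $I$ be the set of non-isolated vertices of $E(u)$. For $v\in U$, the members of $I$ come first in the list $i_1(v),i_2(v),\dots$, and for $i\in I$ the minimum defining $g_i(v)$ is attained on an edge of $E(u)$. If $v+v'\in L(u)$, then $|\langle p_i+p_j,v\rangle|=|\langle p_i+p_j,v'\rangle|$ on each of these edges. Hence
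\begin{equation}\label{eq-prefix}
i_t(v)=i_t(v')\qquad\text{for }t\le|I|.
\end{equation}

Suppose that the first coordinates of $\kappa(v)$ and $\kappa(v')$ differ, say $z(v)=p_i$ and $z(v')=-p_j$. Both points maximize $\langle\cdot,u\rangle$, so $i\ne j$ and $\{i,j\}\in E(u)$. Thus $i=i_t(v)=i_t(v')$ for some $t\le|I|\le N$. Both $z(v)$ and $z(v')$ are within $2\delta$ of $p_i$. The rounding maps at levels $N,\dots,t+1$ may differ for $v$ and $v'$, but after they are applied, both points are still within
\[
2\delta+\sum_{k=t+1}^N3^{-k}<3^{-t}
\]
of $p_i$. So $T_{i,t}$ sends both to $p_i$. By \eqref{eq-prefix}, the remaining maps are the same for $v$ and $v'$. Therefore $z^*(v)=z^*(v')$, which proves \eqref{eq-switch}.

\step{3}{Cover by cliques}
Given $a_0\ne b_0$, apply Step~2 to $u=b_0-a_0$. Choose open balls $A\ni a_0$ and $A'\ni b_0$ with $A'-A\subseteq U$, and let
\[
Q:=\{(a,b)\in A\times A':b-a\in L(u)\}.
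\]
Suppose that $(a,b),(a',b')\in Q$ do not clash. With $v=b'-a$ and $v'=b-a'$, this means that
\[
\kappa(v)=\kappa(a'-a),\quad\kappa(v')=\kappa(a-a'),\quad
\kappa(-v)=\kappa(b-b'),\quad\kappa(-v')=\kappa(b'-b).
\]
If $a\ne a'$ or $b\ne b'$, then \eqref{eq-odd} gives $\kappa(v)=-\kappa(v')$. This contradicts \eqref{eq-switch}, because $v,v'\in U$ and $v+v'=(b-a)+(b'-a')\in L(u)$. If the two pairs are equal, then $\kappa(v)=\kappa(0)=\kappa(-v)$, which contradicts \eqref{eq-odd}. So $Q$ is a clique.

Only finitely many subspaces $L$ occur as $L(u)$. For each of them, the corresponding cliques are relatively open in $\{(a,b):b-a\in L\}$ and cover the pairs with $L(b-a)=L$. By the Lindel\"of property, countably many suffice, and Lemma~\ref{lem-criteria}(i) applies. Finally, take $K$ and $K'$ to be the sets on which the first and second coordinates of $\kappa$ equal $1$.
\end{proof}

\subsection{Two outcomes in dimension at least two}

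Example~\ref{ex-orthant} cannot be repaired by replacing orthants with boxes, balls or any other semialgebraic family.

\begin{thm}\label{thm-two}
For $d\ge2$, no semialgebraic rule on $\R^d$ with two outcomes is universal.
\end{thm}

We use two standard facts, which follow from the monotonicity, uniform finiteness and cell decomposition theorems \cite[Chapter~3]{vdD98}.
\begin{enumerate}
\item[(S1)] For a semialgebraic family of functions $\gamma_h$ on an interval, there is a number $k$ with the following property. For each $h$, removing at most $k$ points leaves intervals on each of which $\gamma_h$ is continuous and either constant or strictly monotone.
\item[(S2)] Let $q(s,t)$ be a nonzero polynomial, and let $\gamma$ be a semialgebraic function on an interval. Over some open subinterval, the union of $\{q=0\}$ and the graph of $\gamma$ consists of finitely many disjoint graphs of continuous functions, one of which is $\gamma$.
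\end{enumerate}

\begin{proof}
The restriction of a universal rule to a subspace is universal. So suppose that $c:\R^2\times\R^2\to\{\pm1\}$ is semialgebraic and universal. Choose a nonzero polynomial $p(x,y)$ such that $c$ is locally constant off $Z:=\{p=0\}$. Multiplying by $p(y,x)|x-y|^2$, we may assume that $Z$ is symmetric and contains the diagonal. We will find two vertical segments to which Lemma~\ref{lem-criteria}(ii) applies.

\step{1}{The rule is antisymmetric on some disc}
For $\omega=\pm1$, let $O_\omega$ be the open set of $(x,y)\notin Z$ with $c(x,y)=c(y,x)=\omega$. Suppose that every open subdisc $\Omega$ of some disc has $\Omega^2\cap O_\omega\ne\varnothing$. Then every such subdisc contains two arbitrarily small disjoint closed discs whose product lies in $O_\omega$. Iterating produces a Cantor set on which $c(x,y)=\omega$ whenever $x\ne y$. For a nonatomic measure on this set, each $c(X_i,\cdot)$ is a.e.\ constant, which contradicts universality. Hence every disc has a subdisc whose square misses $O_\omega$. Applying this to both values of $\omega$ gives an open disc $\Omega$ with
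\begin{equation}\label{eq-anti}
c(y,x)=-c(x,y)\qquad\text{for }(x,y)\in\Omega^2\setminus Z.
\end{equation}

\step{2}{The rule orders vertical segments}
Choose a vector $e$ such that $p(x,x+te)$ is a nonzero polynomial in $(x,t)$. Write it as $t^jq(x,t)$ with $q(\cdot,0)\not\equiv0$, and pick $x_0\in\Omega$ with $q(x_0,0)\ne0$. For $x$ near $x_0$ and small $t>0$, the pair $(x,x+te)$ avoids $Z$. By connectedness, $c$ is constant on these pairs, and we may name its value $+1$. Choose affine coordinates in which $e$ points upward and $[0,1]^2$ is a sufficiently small parallelogram in $\Omega$ around $x_0$. Then, for $h,s,t\in[0,1]$ with $s\ne t$,
\begin{equation}\label{eq-vertical}
((h,s),(h,t))\notin Z,\qquad c((h,s),(h,t))=\sgn(t-s).
\end{equation}

\step{3}{Match two nearby segments}
For $s\in[1/4,3/4]$, define
\[
\gamma_h(s):=\sup\big\{t\in[0,1]:((0,s),(h,t))\notin Z,\ c((0,s),(h,t))=-1\big\},
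\]
with $\sup\varnothing=0$. This is a semialgebraic family. Take $k$ from (S1), and fix $0<\tau<1/(4k+4)$. By \eqref{eq-vertical} and compactness, we can fix a small $h>0$ such that $((0,s),(h,t))$ avoids $Z$ and has label $\sgn(t-s)$ whenever $|t-s|\ge\tau$. Then $\gamma:=\gamma_h$ satisfies $|\gamma(s)-s|\le\tau$. One of the intervals from (S1) is longer than $2\tau$, so $\gamma$ is continuous and strictly increasing on it.

Apply (S2) there to the nonzero polynomial $p((0,s),(h,t))$. We get a short open interval $J$ such that, in the rectangle $J\times\gamma(J)$, this polynomial vanishes only on the graph of $\gamma$. The graph cuts the rectangle into two connected pieces, and $c((0,s),(h,t))$ is constant on each. By the definition of $\gamma$, it equals $+1$ on the upper piece. The set defining $\gamma(s)$ is relatively open and $0<\gamma(s)<1$, so the supremum is approached from below. The label on the lower piece is therefore $-1$.

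Put $a(s):=(0,s)$ and $b(s):=(h,\gamma(s))$. Together with \eqref{eq-anti} and \eqref{eq-vertical}, we have shown that $c(x,y)=\sgn(t-s)$ for all $x\in\{a(s),b(s)\}$ and $y\in\{a(t),b(t)\}$, whenever $s\ne t$ in $J$. These pairs do not clash, and Lemma~\ref{lem-criteria}(ii), applied on a compact subinterval, gives a contradiction.
\end{proof}

\subsection{Three outcomes in dimension at least three}

\begin{thm}\label{thm-three}
For $d\ge3$, no polyhedral rule on $\R^d$ with three outcomes is universal.
\end{thm}

We first reduce to conical rules. The same reduction will be used in Section~\ref{sec-uniform}.

\begin{lem}\label{lem-conical}
For every polyhedral rule $c$, there are an open ball $\Omega\subseteq[0,1]^d$ and a conical rule $\kappa$, with the same set of labels, such that $c(x,y)=\kappa(y-x)$ for all $x,y\in\Omega$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem-conical}]
Write the affine functions defining $c$ as $L_j(x,y)=L_j(x,x)+\ell_j(y-x)$, with $\ell_j$ linear. Choose $x_0\in(0,1)^d$ such that $L_j(x_0,x_0)\ne0$ for each $j$ for which $L_j(x,x)\not\equiv0$. For a small ball $\Omega$ around $x_0$, these $L_j$ have constant sign on $\Omega^2$. Each of the others equals $\ell_j(y-x)$.
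\end{proof}

Any bounded configuration can be moved into $\Omega$ by a translation and a positive dilation, and this does not change which pairs clash under $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm-three}]
We may take $d=3$. Suppose that $c$ is universal with labels in $\Z/3\Z$, and take $\kappa$ from Lemma~\ref{lem-conical}. We will count the changes of label along a great circle in two ways. The count is a parity version of the height function obstruction to three-colorings (see \cite{HSW17}).

\step{1}{A necessary condition}
We claim that for all $u\ne0$ and all $w$,
\begin{equation}\label{eq-necessary}
\kappa(u+\eps w)\ne\kappa(-u+\eps w)\qquad\text{for all sufficiently small }\eps>0.
\end{equation}
Take $\eps$ so small that $\eps|w|<|u|$ and each of the four functions $r\mapsto\kappa(\pm u\pm rw)$ is constant on $(0,\eps]$. Suppose that equality holds in \eqref{eq-necessary}. For $t\in[1,2]$, put $a(t):=t(-u+\eps w)$ and $b(t):=t(u+\eps w)$. These segments are disjoint, and
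\[
a(t)-a(s)=(t-s)(-u+\eps w),\qquad b(t)-a(s)=(t+s)u+(t-s)\eps w.
\]
For $t>s$, these vectors have the same label by assumption. For $t<s$, both have the label $\kappa(u-\eps w)$. So $a(s)$ does not separate $(a(t),b(t))$, and by symmetry neither does $b(s)$. After moving the segments into $\Omega$, we contradict Lemma~\ref{lem-criteria}(ii).

The planes defining $\kappa$, together with the coordinate planes, cut $\R^3$ into open convex cones, which we call \emph{chambers}. Each chamber $C$ has a single label $\kappa(C)$. On the unit sphere, the planes draw a graph whose edges are arcs shorter than $\pi$. Call chambers $C,D$ \emph{opposite} if there are $u\ne0$ and $w$ with $u+\eps w\in C$ and $u-\eps w\in D$ for all small $\eps>0$. For such chambers, \eqref{eq-necessary} gives
\begin{equation}\label{eq-disjoint}
\{\kappa(C),\kappa(D)\}\cap\{\kappa(-C),\kappa(-D)\}=\varnothing,
\end{equation}
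where $\kappa(C)\ne\kappa(-C)$ and $\kappa(D)\ne\kappa(-D)$ come from the case $w=0$. Chambers that share an edge are opposite. If $C_0,\dots,C_{2r-1}$ surround a vertex in cyclic order, then $C_i$ and $C_{i+r}$ are also opposite. Let $\chi(C,D)$ be the indicator that $\kappa(C)\ne\kappa(D)$, and call an edge \emph{active} if the labels on its two sides differ.

\step{2}{A great circle crosses an odd number of active edges}
Let $g(C)$ be the indicator that $\kappa(-C)=\kappa(C)+1$, so that $g(C)+g(-C)=1$. For opposite chambers,
\[
\chi(C,D)+\chi(-C,-D)\equiv g(C)+g(D)\pmod2.
\]
Indeed, with three labels, \eqref{eq-disjoint} allows at most one of the two changes on the left, and either change flips $g$. A great circle that avoids the vertices passes through chambers $D_0,\dots,D_{2q}=D_0$ with $D_{i+q}=-D_i$. Summing the congruence over $(D_i,D_{i+1})$ for $0\le i<q$ shows that the number of active edges crossed is congruent to $g(D_0)+g(-D_0)=1$.

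\step{3}{Every vertex meets an even number of active edges}
At a vertex, consider the cycle $C_i,C_{i+1},C_{i+r+1},C_{i+r}$, in which consecutive chambers are opposite. If the label changed an odd number of times around this cycle, it would change exactly three times. The labels would then read $\alpha,\beta,\gamma,\gamma$ in cyclic order, with $\alpha,\beta,\gamma$ distinct. By \eqref{eq-disjoint}, no label would be available for the negative of the chamber labeled $\beta$. So the number of changes is even. Now sum over $0\le i<r$. Each edge at the vertex is counted once, and each term $\chi(C_i,C_{i+r})$ is counted twice, which proves the claim.

\medskip
Adding these even degrees over the vertices on one side of the great circle shows that it crosses an even number of active edges. This contradicts Step~2.
\end{proof}

\section{Uniform convergence over all measures}\label{sec-uniform}

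The proof of Theorem~\ref{thm-four} relies on the exact condition $b-a\in L(u)$. This is harmless in the limit, but a measure can nearly satisfy such a condition at many different scales. The next theorem shows that, with few outcomes, this always destroys the rate. We use the Lusternik--Schnirelmann theorem: if $d$ closed sets cover the unit sphere of $\R^d$, then one of them contains a pair of antipodal points \cite[Theorem~2.1.1]{Mat03}.

\begin{thm}\label{thm-slow}
Let $c$ be a polyhedral rule on $\R^d$ with at most $d$ outcomes. Then
\[
\inf_{n\ge1}\ \sup_\mu e_n(c,\mu)>0.
\]
Moreover, for every sequence $\delta_n\to0$, there is a purely atomic probability measure $\mu$ on $[0,1]^d$ with $e_n(c,\mu)\ge\delta_n$ for all large $n$.
\end{thm}

\begin{proof}
Take $\Omega$ and $\kappa$ from Lemma~\ref{lem-conical}. As before, the defining hyperplanes and the coordinate hyperplanes cut $\R^d$ into open convex chambers. For each label, form the union of the closures of the chambers with that label. These closed sets cover the sphere. So there are a unit vector $u$ and chambers $C,D$ with
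\[
u\in\overline C,\qquad -u\in\overline D,\qquad\kappa(C)=\kappa(D).
\]
Pick $y\in C$ and $z\in D$. Take $\eps\in(0,1)$ so small that $\eps|y|,\eps|z|\le1/4$, and that $y-sz\in C$ and $z-sy\in D$ for $0\le s\le\eps$. Define
\[
a_i:=\eps^iz,\qquad b_i:=u+\eps^iy\qquad(i\ge1).
\]
Let $i<j$. Since $\overline C+C\subseteq C$ and $\overline D+D\subseteq D$,
\begin{align*}
a_i-a_j&=(\eps^i-\eps^j)z\in D,& a_i-b_j&=-u+\eps^i(z-\eps^{j-i}y)\in D,\\
b_i-b_j&=(\eps^i-\eps^j)y\in C,& b_i-a_j&=u+\eps^i(y-\eps^{j-i}z)\in C.
\end{align*}
Thus $a_j$ and $b_j$ give both $a_i$ and $b_i$ the label $\kappa(C)=\kappa(D)$. Also, $a_i$ gives both $a_j$ and $b_j$ the label $\kappa(-D)$, and $b_i$ gives both of them the label $\kappa(-C)$. No two different pairs $(a_i,b_i)$ clash.

Move these points into $\Omega$ by a translation and a dilation by some $\lambda>0$. Given a probability vector $(w_i)$, let $\mu$ put mass $w_i/2$ on each point of the $i$th pair. The $1$-Lipschitz function $f=\langle\cdot,u\rangle$ differs by at least $\lambda/2$ between the two points of each pair. If no sample lands on a pair, then $\E_\mu[f\mid\F_n]$ takes the same value at its two points. Hence
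\[
e_n(c,\mu)\ge\frac\lambda4\sum_iw_i(1-w_i)^n\ge\frac\lambda8\sum_{i:\,w_i\le1/(2n)}w_i.
\]
Taking $2n$ equal weights gives $\sup_\mu e_n(c,\mu)\ge\lambda/8$.

For the second claim, we choose the weights as in the classical slow-rate theorems \cite[Chapter~7]{DGL96}. Take $n_1<n_2<\cdots$ with $\delta_n\le2^{-k}\lambda/8$ for all $n\ge n_k$. For each $k\ge1$, divide the mass $2^{-k}$ equally among $n_{k+1}$ new pairs. Then $e_n(c,\mu)\ge2^{-k}\lambda/8\ge\delta_n$ whenever $n_k\le n<n_{k+1}$.
\end{proof}

In particular, for $d\ge4$, the rule of Theorem~\ref{thm-four} converges for every measure but can do so arbitrarily slowly.

With $d+1$ outcomes, the topological obstruction disappears. Identify $\R^d$ linearly with
\[
V:=\{(u_0,\dots,u_d)\in\R^{d+1}:u_0+\dots+u_d=0\}.
\]
The obvious candidate reports the index of the largest coordinate of $y-x$. However, this candidate already fails for $d=3$.

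\begin{ex}\label{ex-argmax}
Let $\kappa(u)$ be the index of the largest coordinate of $u$, and put
\[
a_i:=-10^{-i}(2,-2,1,-1),\qquad b_i:=(1,1,-1,-1)+10^{-i}(-1,1,-2,2).
\]
For $i<j$, both points of the $j$th pair get the label $0$ from $a_i$ and the label $2$ from $b_i$. Both points of the $i$th pair get the label $1$ from $a_j$ and the label $3$ from $b_j$. So different pairs do not clash, and the last part of the preceding proof shows that the rule is not uniform.
\end{ex}

The remedy is to fold the boundaries between the labels so that, in at least one of any two antipodal directions, they are absent or face backward.

\begin{thm}\label{thm-rate}
For every $d\ge1$, there is a conical rule $c$ on $\R^d$ with $d+1$ outcomes that is universal and uniform. For every Borel probability measure $\mu$ on $[0,1]^d$ and every $n\ge2$, it satisfies
\[
e_n(c,\mu)\le
\begin{cases}
C_d\,n^{-1/d}&\text{if }d\ge2,\\
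C_1\,(\log n)/n&\text{if }d=1,
\end{cases}
\]
with a constant $C_d$ that depends only on $d$.
\end{thm}

We carry out the construction in Appendix~\ref{sec-appendix}.

\begin{rem}
It is the number of outcomes that is optimal in Theorems~\ref{thm-four} (for $d\ge3$) and~\ref{thm-rate}. We do not claim that the exponent $1/d$ is optimal, and both rules use a very large number of inequalities. We also do not know whether Theorems~\ref{thm-three} and~\ref{thm-slow} extend to semialgebraic rules.
\end{rem}

\section{Application to regression with random splits}\label{sec-app}

In \cite[Section~4.2]{Rab25}, regression trees are built from split points drawn from a density that is bounded above and below. Our rules allow the split points to be drawn from the covariate distribution itself, even when it is singular.

Let $(\xi,\eta)$ be a random pair with $\xi\sim\mu$ and $\E|\eta|<\infty$, and let $f(x):=\E[\eta\mid\xi=x]$. Build $\F_n$ from unlabeled covariates $X_1,\dots,X_n\overset{\mathrm{iid}}{\sim}\mu$. Given an independent iid sample $(\xi_i,\eta_i)_{i\le N}$, let $\widehat f_{n,N}$ equal, on each cell of $\F_n$, the average of the $\eta_i$ with $\xi_i$ in that cell (or $0$ if there are none). The loss due to resolution alone is
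\[
R_n:=\lim_{N\to\infty}\|\widehat f_{n,N}-f\|_{L^1(\mu)}.
\]

\begin{cor}
Let $d\ge2$. With the rule of Theorem~\ref{thm-four}, $R_n\to0$ a.s.\ for every such pair $(\xi,\eta)$. With the rule of Theorem~\ref{thm-rate}, the same holds, and $\E[R_n]\le C_dn^{-1/d}$ whenever $\mu$ is supported in $[0,1]^d$ and $f$ is $1$-Lipschitz.
\end{cor}

\begin{proof}
There are finitely many cells, so the strong law of large numbers gives $R_n=\|\E_\mu[f\mid\F_n]-f\|_{L^1(\mu)}$ a.s. For a universal rule, this tends to $0$ a.s.\ by martingale convergence. The rate is Theorem~\ref{thm-rate}.
\end{proof}

\begin{thebibliography}{HLW94}

\bibitem[Ala18]{Ala18}
A.~Alarc\'on. Complete complex hypersurfaces in the ball come in foliations. arXiv:1802.02004, 2018.

\bibitem[AGL15]{AGL15}
A.~Alarc\'on, J.~Globevnik, and F.~J. L\'opez. A construction of complete complex hypersurfaces in the ball with control on the topology. arXiv:1509.02283, 2015.

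\bibitem[DGL96]{DGL96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[GJ15]{GJ15}
S.~Gao and S.~Jackson. Countable abelian group actions and hyperfinite equivalence relations. \emph{Inventiones Mathematicae}, 201, 2015.

\bibitem[HLW94]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.

\bibitem[HSW17]{HSW17}
A.~E. Holroyd, O.~Schramm, and D.~B. Wilson. Finitary coloring. \emph{Annals of Probability}, 45, 2017.

\bibitem[KNU24]{KNU24}
D.~Krieg, E.~Novak, and M.~Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.

\bibitem[Lov12]{Lov12}
L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem[LN96]{LN96}
G.~Lugosi and A.~Nobel. Consistency of data-driven histogram methods for density estimation and classification. \emph{Annals of Statistics}, 24(2):687--706, 1996.

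\bibitem[Mat03]{Mat03}
J.~Matou\v sek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem[Rab25]{Rab25}
D.~Raban. Laws of large numbers for information resolution. arXiv:2505.07958, 2025.

\bibitem[Ull26]{Ull26}
M.~Ullrich. A Borsuk--Ulam theorem for adaptive continuous measurements. arXiv:2610.33781, 2026.

\bibitem[vdD98]{vdD98}
L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm-rate}}\label{sec-appendix}

We work in $V\subseteq\R^{d+1}$. Distances, diameters and Lipschitz constants in this appendix refer to the maximum norm $\|\cdot\|$, which changes the final bound only by a factor depending on $d$. Let $S$ be the unit sphere of $V$, write $\hat u:=u/\|u\|$, and fix $\eps:=1/100$. A map is \emph{piecewise affine} if its domain is a finite union of sets, each cut out by finitely many strict or weak affine inequalities, on which the map is affine. It need not be continuous.

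The first ingredient is an approximation of the identity that is almost locally constant away from a set with small components. That set is a labyrinth of small flat plates, an idea we borrow from the construction of complete complex hypersurfaces \cite{AGL15,Ala18}.

\begin{lem}\label{lem-labyrinth}
There are a finite union of closed boxes $\Gamma=-\Gamma\subseteq[-1,1]^{d+1}$ and a piecewise affine map $\psi:[-1,1]^{d+1}\to\R^{d+1}$ such that:
\begin{enumerate}
\item[(i)] every connected component of $\Gamma$ has diameter at most $\eps$;
\item[(ii)] $\|\psi(u)-u\|\le\eps$ for all $u$;
\item[(iii)] every point of the cube outside $\Gamma$ has a relative neighborhood on which $\psi$ is $\eps$-Lipschitz.
\end{enumerate}
\end{lem}

\begin{proof}
We first construct one coordinate $\psi_i$, with a tolerance $\eta>0$. Write $u=(t,y)$, where $t=u_i$ and $y\in[-1,1]^d$ lists the other coordinates. Let $\chi_1,\dots,\chi_J$ be the hat functions of a triangulation of $[-1,1]^d$, so fine that each $\chi_j$ is supported in a closed box $\Delta_j\subseteq[-1,1]^d$ of diameter at most $\eta$. They are nonnegative and sum to $1$. Choose $0<h\le\eta$ with $h\sum_j\|\chi_j\|_{\mathrm{Lip}}\le\eta$, choose distinct $\theta_1,\dots,\theta_J\in(0,1/2)$, and set
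\[
\psi_i(t,y):=\sum_j\chi_j(y)\,h\lfloor t/h+\theta_j\rfloor.
\]
This function is piecewise affine and within $h$ of $t$.

Let $\Gamma_i$ be the union of the plates $\{h(k-\theta_j)\}\times\Delta_j$, $k\in\Z$, that lie in the cube, together with their negatives. The numbers $\pm\theta_j$ are distinct modulo $1$, so these plates lie at distinct heights and are disjoint. Near a point $(t_0,y_0)\notin\Gamma_i$, for each $j$, either $\chi_j$ vanishes or the $j$th floor is constant. Near that point, $\psi_i=t_0+\sum_jc_j\chi_j(y)$ with constants $|c_j|\le h$, and this function is $\eta$-Lipschitz.

Carry this out for $i=0,\dots,d$ in turn, with tolerances $\eta_i\le\eps/(2d+2)$. Choose $\eta_i$ smaller than the distance between any two components of $\Gamma_0\cup\dots\cup\Gamma_{i-1}$. Each new plate then meets at most one old component and no other new plate. So the largest diameter of a component grows by at most $2\eta_i$, and $\Gamma:=\bigcup_i\Gamma_i$ satisfies (i).
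\end{proof}

We now define the rule. For a component $G$ of $\Gamma$, let $G^+$ be its closed $r$-neighborhood, where $0<r\le\eps$ is so small that these neighborhoods are disjoint. From each pair $\{G,-G\}$ with $G\ne-G$, \emph{select} one component $G$, and fix a point $q_G\in G$. A component with $G=-G$ lies within $\eps$ of the origin, so it does not meet $S$. For $u\in S$, put
\[
\phi(u):=
\begin{cases}
q_G&\text{if }u\in G^+\text{ for a selected component }G,\\
2\psi(u)-u&\text{otherwise.}
\end{cases}
\]
In both cases,
\begin{equation}\label{eq-close}
\|\phi(u)-u\|\le2\eps.
\end{equation}
For $u\in V\setminus\{0\}$, let $\kappa(u)\in\{0,\dots,d\}$ be the least index of a largest coordinate of $\phi(\hat u)$, and let $\kappa(0):=0$. The map $\phi$ is piecewise affine, and $\|u\|$ is linear on the cone over each facet of $S$. Therefore $c(x,y):=\kappa(y-x)$ is a conical rule.

The largest and smallest coordinates of a point of $S$ differ by at least $1$. By \eqref{eq-close}, the coordinate of $\hat x$ with index $\kappa(x)$ is within $4\eps$ of the largest, and the one with index $\kappa(-x)$ is within $4\eps$ of the smallest. Hence
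\begin{equation}\label{eq-gap}
x_{\kappa(x)}-x_{\kappa(-x)}\ge(1-8\eps)\|x\|,\quad\text{and in particular}\quad\kappa(x)\ne\kappa(-x),\qquad\text{for }x\ne0.
\end{equation}

Call $U\subseteq V\setminus\{0\}$ \emph{good} if $\hat U:=\{\hat u:u\in U\}$ has diameter at most $\eps$ and, on $\hat U$, either $\phi$ is constant or $\phi+\id$ is $2\eps$-Lipschitz. Subsets and positive dilates of good sets are good.

\begin{lem}\label{lem-good}
For every $u\in V\setminus\{0\}$, either $u$ or $-u$ has a good neighborhood.
\end{lem}

\begin{proof}
We may assume that $u\in S$. If $u\in\Gamma$, then one of $\pm u$ lies in a selected component, and $\phi$ is constant near that point. Suppose that $u\notin\Gamma$, so that $-u\notin\Gamma$ too. If one of $\pm u$ lies in $G^+$ for a selected $G$, then the other lies in $(-G)^+$, and hence in no selected neighborhood. Thus one of $\pm u$ lies outside the closed set formed by $\Gamma$ and the selected neighborhoods. Near that point, $\phi+\id=2\psi$ is $2\eps$-Lipschitz.
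\end{proof}

The \emph{type} of a pair $(a,b)$ with $u=b-a\ne0$ consists of the label $\kappa(-u)$ and the signs of all the differences $\phi_i(\hat u)-\phi_j(\hat u)$. There are finitely many types. A \emph{block} is the set of all pairs of one type in $A\times A'$, where $A,A'\subseteq V$ are cut out by finitely many affine inequalities and $A'-A$ is good. Such sets $A$ and $A'$ are disjoint.

\begin{lem}\label{lem-block}
Every block $Q$ is a clique. Moreover, if $(a,b),(a',b')\in Q$ and $a\ne a'$, then $a$ separates $(a',b')$ or $a'$ separates $(a,b)$.
\end{lem}

\begin{proof}
We prove the second claim first. Put $x:=a'-a\ne0$, $u:=b-a$ and $u':=b'-a'$. The four vectors $u$, $u'$, $u'+x=b'-a$ and $u-x=b-a'$ lie in the good set $U:=A'-A$. If the claim fails, then
\[
\alpha:=\kappa(x)=\kappa(u'+x),\qquad\beta:=\kappa(-x)=\kappa(u-x).
\]
By \eqref{eq-gap}, $\alpha\ne\beta$. So $\phi$ is not constant on $\hat U$, and $\phi+\id$ must be $2\eps$-Lipschitz there.

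Let $\ell(v):=v_\alpha-v_\beta$ and $F(v):=\ell(\phi(\hat v))$, and note that $|\ell(v)|\le2\|v\|$. We have $F(u-x)\le0\le F(u'+x)$. The two pairs have the same type, so $F(u)$ and $F(u')$ have the same sign. Take $v:=u-x$ if $F(u)\ge0$, and $v:=u'$ otherwise. In either case, $v$ and $v':=v+x$ lie in $U$ and
\begin{equation}\label{eq-cross}
F(v)\le0\le F(v').
\end{equation}
By \eqref{eq-close} and \eqref{eq-cross}, $\ell(\hat v)\le4\eps$ and $\ell(\hat v')\ge-4\eps$. Since $\|\hat v'-\hat v\|\le\eps$, it follows that $|\ell(\hat v)|\le6\eps$. Next,
\[
\|v'\|(\hat v'-\hat v)=x+\tau\hat v,\qquad\text{where }\tau:=\|v\|-\|v'\|\text{ satisfies }|\tau|\le\|x\|.
\]
Using the Lipschitz bound on $\phi+\id$ and then \eqref{eq-gap}, we get
\begin{align*}
\|v'\|\big(F(v')-F(v)\big)&\le-\ell(x+\tau\hat v)+4\eps\|x+\tau\hat v\|\\
&\le\big(-(1-8\eps)+6\eps+8\eps\big)\|x\|<0.
\end{align*}
This contradicts \eqref{eq-cross}.

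It remains to show that two pairs $(a,b),(a,b')\in Q$ clash. If they do not, then, as they have the same type,
\[
\kappa(b'-b)=\kappa(a-b)=\kappa(a-b')=\kappa(b-b').
\]
By \eqref{eq-gap}, $b=b'$, and so $\kappa(a-b)=\kappa(0)$. Since $a$ does not separate $(a,b)$, we also have $\kappa(b-a)=\kappa(0)$. This contradicts \eqref{eq-gap}.
\end{proof}

To get a rate, we bound the probability of each block by a leave-one-out argument, in the manner of \cite{HLW94}.

\begin{proof}[Proof of Theorem~\ref{thm-rate}]
We cover the pairs at each scale by blocks and then sum over scales.

\step{1}{Cover by blocks}
By Lemma~\ref{lem-good} and the Lebesgue number lemma, there is $\rho>0$ such that, whenever $1\le\|u\|\le2$, the open ball of radius $\rho$ around $u$ or around $-u$ is good. Given $\lambda>0$, partition $V\cong\R^d$ into half-open grid cubes whose side is a fixed multiple of $\lambda$, small enough that their diameter is less than $\rho\lambda/2$. Suppose that $\lambda\le\|b-a\|\le2\lambda$, and let $A\ni a$ and $A'\ni b$ be grid cubes. Then $A'-A$ or $A-A'$ is good, so $(a,b)$ or $(b,a)$ lies in a block formed from these cubes.

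Reversing all pairs of a clique gives a clique. Taking $\lambda=2^k$ for $k\in\Z$, we have covered $\{(a,b):a\ne b\}$ by countably many cliques. By Lemma~\ref{lem-criteria}(i), the rule is universal.

Now restrict to $a,b\in[0,1]^d$, with $\lambda$ at most the diameter of this set. There are $O(\lambda^{-d})$ choices of $A$, and for each of them there are $O(1)$ choices of $A'$ and of the type. So $O(\lambda^{-d})$ blocks and their reversals cover these pairs at scale $\lambda$. Here and below, implied constants depend only on $d$.

\step{2}{Each block has probability $O(1/n)$}
Fix $\mu$ on $[0,1]^d$. Take $Y\sim\mu$ independent of $X_1,\dots,X_n$, and then draw $Y'$ from $\mu$ conditioned on the cell of $\F_n$ containing $Y$. Given the samples, $(Y,Y')$ is exchangeable, with marginals $\mu$. In particular, $Y'$ is also independent of the samples. No sample separates $(Y,Y')$. We claim that every block $Q\subseteq A\times A'$ satisfies
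\begin{equation}\label{eq-loo}
\P\big((Y,Y')\in Q\big)\le\frac2{n+1}.
\end{equation}

For $X_1,\dots,X_{n+1}\overset{\mathrm{iid}}{\sim}\mu$ and $1\le k\le n+1$, define two events.
\begin{itemize}
\item $H_k$: the point $X_k$ differs from all the other $X_j$, and there is $b$ such that $(X_k,b)\in Q$ and no $X_j$ with $j\ne k$ separates $(X_k,b)$.
\item $H'_k$: there is $l$ such that $(X_l,X_k)\in Q$ and no $X_j$ with $j\ne k$ separates $(X_l,X_k)$.
\end{itemize}
These events are given by semialgebraic conditions, so they are measurable. The events $H_k$ are disjoint by the second claim of Lemma~\ref{lem-block}. Suppose that $H'_k$ and $H'_{k'}$ both hold for $k\ne k'$, with witnesses $l$ and $l'$. Since $A\cap A'=\varnothing$, neither witness equals $k$ or $k'$. Then $(X_l,X_k)$ and $(X_{l'},X_{k'})$ do not clash, although $Q$ is a clique. So the events $H'_k$ are disjoint as well. By exchangeability, $H_{n+1}$ and $H'_{n+1}$ each have probability at most $1/(n+1)$.

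Suppose that $(Y,Y')\in Q$. If $Y$ is not one of the samples, then $H_{n+1}$ holds for the iid sequence $(X_1,\dots,X_n,Y)$. If it is one of them, then $H'_{n+1}$ holds for the iid sequence $(X_1,\dots,X_n,Y')$. This proves \eqref{eq-loo}.

\step{3}{Sum over scales}
The value of $\E_\mu[f\mid\F_n]$ at $Y$ is the conditional mean of $f(Y')$ given $Y$ and the samples. By Jensen's inequality, for each $1$-Lipschitz $f$,
\[
\|\E_\mu[f\mid\F_n]-f\|_{L^1(\mu)}\le\E\big[\|Y-Y'\|\bigm|X_1,\dots,X_n\big].
\]
Hence $e_n(c,\mu)=O(\E\|Y-Y'\|)$. Let $\lambda_k:=2^kn^{-1/d}$. By Steps~1 and~2 and the exchangeability of $(Y,Y')$,
\[
\P\big(\lambda_k\le\|Y-Y'\|\le2\lambda_k\big)=O(\lambda_k^{-d}/n)=O(2^{-kd}).
\]
Summing over the $O(\log n)$ values of $k\ge0$ for which $\lambda_k$ is at most the diameter of $[0,1]^d$, we obtain
\[
\E\|Y-Y'\|\le n^{-1/d}+O\Big(n^{-1/d}\sum_k2^{k(1-d)}\Big).
\]
The sum is at most $2$ when $d\ge2$, and it is $O(\log n)$ when $d=1$.
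\end{proof}

\end{document}
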